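\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\Ical}{{\cal I}}
\newcommand{\Ccal}{{\cal C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-case concentration of the spectral measure of Wishart matrices
with independent rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a large $m\times n$ matrix, $m\le n$, whose rows are independent
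and otherwise arbitrary. We determine, up to absolute constants, the largest
possible fluctuations of $\tr f(X'X/m)$ for each bounded function $f$ that has
a limit at infinity and is continuous from one side at every point. The answer
is given by the modulus of variation of $f$. Within this class, the assumption
of bounded variation in the concentration inequality of Guntuboyina and Leeb is
necessary, and the constant in their exponent is optimal for each individual
$f$, even for i.i.d.\ rows. For finitely many continuous functions of bounded
variation, we also find all possible limiting covariance matrices.
\end{abstract}

\section{Introduction}

This paper gives a converse to a concentration inequality for Wishart matrices.
Let $X$ be an $m\times n$ matrix with independent rows, let $S=X'X/m$, and let
$F_S(f)$ be the average of a function $f$ over the eigenvalues of $S$.
Guntuboyina and Leeb~\citep[Theorem~1(ii)]{GL} proved that, if $f$ has total
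variation $V_f<\infty$, then
\begin{equation}\label{gl}
\P\left(|F_S(f)-\E F_S(f)|\ge\epsilon\right)\quad\le\quad
2\exp\left[-\frac{n^2}{m}\,\frac{2\epsilon^2}{V_f^2}\right]
\qquad(\epsilon>0).
\end{equation}
We ask how far this can be improved for a \emph{given} function $f$. We answer
the question for $m\le n$ and for every bounded $f$ that has a limit at infinity
and is continuous from one side at each point. For such $f$ and $m=n$, the
largest possible standard deviation of $F_S(f)$ is of the order of $n^{-1/2}$
times the variation of $f$ over the best $\lfloor\sqrt n\rfloor$ intervals; see
Theorem~\ref{t1} and Corollary~\ref{c1}. Thus the rate $n^{-1/2}$ holds for all
$X$ if and only if $V_f<\infty$, and over functions with H\"older exponent
$\alpha<1$ supported by $[0,1]$ the worst rate is $n^{-\alpha/2}$. The constant
$2/V_f^2$ in \eqref{gl} can not be increased for any such $f$, even if the rows
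are i.i.d.; see Theorem~\ref{t2}. Theorem~\ref{t3} is a multivariate version of
this fact for continuous functions.

Concentration of spectral measures was studied by Guionnet and
Zeitouni~\citep{GZ} for matrices with independent entries, and by
Polaczyk~\citep{Pol}, among others, for matrices that split into independent
blocks of entries. The inequality \eqref{gl} belongs to a group of results that
rest on eigenvalue interlacing and hence need no moment conditions. Chatterjee
and Ledoux~\citep{CL} gave such a result for random submatrices, and Bordenave,
Caputo and Chafa\"\i~\citep{BCC} gave one in terms of total variation, which
they applied to heavy tailed matrices. Fluctuations of order $n^{-1/2}$ are known
to occur for sparse random graphs, by Shcherbina and Tirozzi~\citep{ST}, and for
heavy tailed symmetric matrices, by Benaych-Georges, Guionnet and
Male~\citep{BGM}.

The lower bounds closest to ours are Examples~2 and~3 of~\citep{GL}, which show
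that the constant in \eqref{gl} is optimal for the indicator of a half-line. In
those examples the eigenvalues are independent, and no example of that kind can
detect more than the oscillation $\sup f-\inf f$. To detect the variation,
almost every row has to move many eigenvalues at once, although there are no
more nonzero eigenvalues than rows. Our main tool, Lemma~\ref{key}, achieves this
by letting all rows share a small set of eigenvalues. It combines the converse of
the interlacing theorem, due to Fan and Pall~\citep{FP}, with the threshold
property of Vandermonde matrices that is familiar from secret
sharing~\citep{Sha,BM}. Our upper bounds are simple consequences of
\eqref{gl} and of the usual martingale argument; the new part is the matching
lower bounds.

\section{Results}

For a positive semidefinite $n\times n$ matrix $M$ with eigenvalues
$\lambda_1(M)\le\dots\le\lambda_n(M)$ and a function $f:[0,\infty)\to\R^q$, we
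write
$$
\tr f(M)\;=\;\sum_{i=1}^n f(\lambda_i(M))
\qquad\text{and}\qquad
F_M(f)\;=\;\frac1n\tr f(M).
$$
Functions are real-valued unless we say otherwise, and $S$ always stands for
$X'X/m$. We call $f$ \emph{admissible} if it is bounded, if the limit
$f(\infty)$ exists, and if at each point $f$ is continuous from the left or from
the right (from the right at $0$). [Continuous functions with compact support
are admissible, and so is the indicator of $[0,\lambda]$ for $\lambda>0$.
Admissible functions are Borel measurable; see the proof of
Lemma~\ref{regular}.] The \emph{modulus of variation} of $f$, cf.\
Chanturia~\citep{Cha}, is
$$
\nu_f(k)\quad=\quad
\sup_{0\le a_1\le b_1\le\dots\le a_k\le b_k<\infty}\;\;
\sum_{j=1}^k|f(b_j)-f(a_j)|\qquad(k=1,2,\dots).
$$
As $k\to\infty$, it increases to the total variation $V_f\in[0,\infty]$ of $f$
on $[0,\infty)$.

Our first result describes the worst-case tails of $F_S(f)$ in terms of $\nu_f$.

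\begin{theorem}\label{t1}
Let $f:[0,\infty)\to\R$ be bounded, Borel measurable and not constant. Set
$d=\min\{m,n\}$, fix an integer $k\ge1$, and set
$$
\epsilon_k\quad=\quad\frac dn\,\frac{\nu_f(k)}{k}.
$$
\begin{enumerate}
\item[(i)] For each $m\times n$ matrix $X$ with independent rows,
\begin{equation}\label{upper}
\P\left(|F_S(f)-\E F_S(f)|\ge3\epsilon_k\right)\quad\le\quad
2\exp\left[-\frac{2d^2}{mk^2}\right].
\end{equation}
\item[(ii)] Suppose that $f$ is admissible, that $d\ge1024$, and that
$k\le\sqrt d$. Then there is an $m\times n$ matrix $X$ with independent entries,
each taking at most two values, such that for every $\mu\in\R$
\begin{equation}\label{lower}
\P\left(|F_S(f)-\mu|\ge\frac{\epsilon_k}{160}\right)\quad\ge\quad
\frac1{25}\exp\left[-\frac{d}{k^2}\right].
\end{equation}
\end{enumerate}
\end{theorem}

The two bounds agree up to absolute constants if $m\le n$, and up to constants
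depending on $m/n$ otherwise. We make no claim of sharpness for $m/n\to\infty$.
Write $\sigma_{m,n}(f)$ for the supremum of the standard deviation of $F_S(f)$
over all $m\times n$ matrices $X$ with independent rows.

\begin{corollary}\label{c1}
If $f$ is admissible and $1024\le m\le n$, then
\begin{equation}\label{sd}
\frac{1}{2000}\,\frac{\sqrt m}{n}\,\nu_f(\lfloor\sqrt m\rfloor)
\quad\le\quad\sigma_{m,n}(f)\quad\le\quad
2\,\frac{\sqrt m}{n}\,\nu_f(\lfloor\sqrt m\rfloor).
\end{equation}
In particular, for admissible $f$, we have $\sigma_{n,n}(f)=O(n^{-1/2})$ if and
only if $f$ is of bounded variation, and $\sigma_{n,n}(f)\to0$ if and only if
all one-sided limits of $f$ exist.
\end{corollary}

For a diagonal matrix with independent entries, every bounded measurable $f$
gives the rate $n^{-1/2}$. The next example shows that, in general, no H\"older
condition with exponent less than one is enough for that rate.

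\begin{example}\label{holder}
Let $m=n\ge1024$ and $0<\alpha<1$. If $f$ is H\"older continuous with exponent
$\alpha$ and vanishes outside $[0,1]$, then $\nu_f(k)\le Ck^{1-\alpha}$ by
concavity. This order is attained by the function $f$ that equals the
Weierstrass function $W(x)=\sum_{l\ge1}2^{-l\alpha}\sin(2^l\pi x)$ on $[0,1]$
and vanishes elsewhere. [For $h=2^{-l}$, the integral of
$(W(x)-W(x+h))\sin(2^l\pi x)$ over $[0,1]$ equals $2^{-l\alpha}$. Hence
$\sum_{j=1}^{2^l}|W(x+jh)-W(x+(j-1)h)|\ge2^{l(1-\alpha)}$ for some
$x\in[0,h]$, and periodicity gives $\nu_f(2^l+1)\ge2^{l(1-\alpha)}$.] For this
$f$, the quantity $\sigma_{n,n}(f)$ is of exact order $n^{-\alpha/2}$. Taking $k$
of order $\epsilon^{-1/\alpha}$ in Theorem~\ref{t1}, we also get
$$
\frac1{25}\exp\left[-Cn\epsilon^{2/\alpha}\right]\;\le\;
\sup_X\;\P\left(|F_S(f)-\E F_S(f)|\ge\epsilon\right)\;\le\;
2\exp\left[-cn\epsilon^{2/\alpha}\right]
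$$
for $Cn^{-\alpha/2}\le\epsilon\le c$. Here the supremum is over all $X$ with
independent rows, and the positive constants $c$ and $C$ depend only on
$\alpha$.
\end{example}

We turn to the exact constant. The rows of the matrix in Theorem~\ref{t1}(ii)
are not identically distributed, but those in the next result are.

\begin{theorem}\label{t2}
Let $f$ be admissible, and let $m\to\infty$ with $n=n(m)\ge m$. For each finite
$\sigma$ with $0\le\sigma\le V_f/2$, there are $m\times n$ matrices $X$ with
i.i.d.\ rows, whose law has bounded support for each $m$, such that
\begin{equation}\label{clt}
\frac{n}{\sqrt m}\left(F_S(f)-\med F_S(f)\right)\quad\longrightarrow\quad
N(0,\sigma^2)
\end{equation}
in distribution. Moreover,
\begin{equation}\label{exact}
\frac{n}{\sqrt m}\,\sigma_{m,n}(f)\quad\longrightarrow\quad\frac{V_f}{2},
\end{equation}
whether or not $V_f$ is finite, and this remains true if the supremum defining
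$\sigma_{m,n}(f)$ is restricted to matrices with i.i.d.\ rows.
\end{theorem}

To see what this means for \eqref{gl}, fix a non-constant admissible $f$, and
suppose that the left-hand side of \eqref{gl} is at most
$B\exp[-\gamma n\epsilon^2]$ for all square matrices with i.i.d.\ rows and all
$\epsilon>0$, where $B$ and $\gamma$ may depend on $f$. The mean lies on one side
of the median, so \eqref{clt} gives $\P(N(0,\sigma^2)>x)\le Be^{-\gamma x^2}$ for
all $x>0$ and all $\sigma<V_f/2$. It follows that $\gamma\le2/V_f^2$. In
particular, no $\gamma>0$ is possible if $V_f=\infty$.

\begin{remark}\label{bounded}
Like \eqref{gl}, our results place no restriction on the size of the entries,
and our matrices have very large ones. The worst case under a prescribed bound,
such as $|X_{i,j}|\le1$, is not determined here. However, the norm of $S$ need
not grow with $n$ in order to approach the constant in \eqref{gl}. Given an
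admissible $f$ and $0<\sigma<V_f/2$, the proof of Theorem~\ref{t2} provides a
bounded $m_0\times m_0$ matrix $X_0$ with independent rows such that
$v=\Var\tr f(X_0'X_0/m_0)>m_0\sigma^2$. Let $m=n$ run through the multiples of
$m_0$, and let $X$ be block diagonal with independent copies of
$\sqrt{m/m_0}\,X_0$ as blocks. Then $S$ is bounded uniformly in $n$, and by
Cram\'er's theorem, for all small $\epsilon>0$,
$$
\P\left(F_S(f)-\E F_S(f)\ge\epsilon\right)\;=\;
\exp\left[-n(C(\epsilon)+o(1))\right],
$$
where $C(\epsilon)/\epsilon^2\to m_0/(2v)<1/(2\sigma^2)$ as
$\epsilon\downarrow0$.
\end{remark}

Next, consider several functions at once. Let $f:[0,\infty)\to\R^q$ have
continuous components of bounded variation, and let
$$
K_f\quad=\quad\Big\{\int_E df\;:\;E\subseteq[0,\infty)\text{ a Borel set}\Big\}
$$
be the range of the vector measure $df$. By Lyapunov's theorem
\citep[Theorem~5.5]{Rud}, the range of a finite nonatomic $\R^q$-valued measure
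is compact and convex. Let $\Ccal_f$ be the closed convex hull of the covariance
matrices of all random vectors with values in $K_f$. By interlacing, adding one
row to $X$ changes $\tr f(S)$ by an element of $K_f$. The following result says
that, in the limit, this is the only constraint on the covariance.

\begin{theorem}\label{t3}
Let $f:[0,\infty)\to\R^q$ have continuous components of bounded variation.
\begin{enumerate}
\item[(i)] For each $m\times n$ matrix $X$ with independent rows, the matrix
$(n^2/m)\Cov F_S(f)$ belongs to $\Ccal_f$.
\item[(ii)] Let $\Sigma\in\Ccal_f$, and let $m\to\infty$ with $n=n(m)\ge m$.
Then there are $m\times n$ matrices $X$ with independent rows such that
$(n^2/m)\Cov F_S(f)\to\Sigma$ and
$$
\frac{n}{\sqrt m}\left(F_S(f)-\E F_S(f)\right)\quad\longrightarrow\quad
N(0,\Sigma)
$$
in distribution. If $\Sigma$ is itself the covariance matrix of a $K_f$-valued
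random vector, then the rows can be taken i.i.d.
\end{enumerate}
\end{theorem}

\begin{example}\label{stieltjes}
Consider the Stieltjes transform, that is, $f(x)=1/(x-z)$ viewed as a function
with values in $\R^2$. Set $\eta=\mathrm{Im}\,z$, and assume that
$\phi=\arg z\in(0,\pi/2]$. The set $K_f$ is centrally symmetric, so the largest
trace in $\Ccal_f$ is one quarter of the squared diameter of $K_f$. The
substitution $\psi=-\arg(x-z)$ gives $f(x)=(e^{2i\psi}-1)/(2i\eta)$ with
$0<\psi\le\pi-\phi$. The diameter of $K_f$, being its largest width, is therefore
$$
\max_\theta\;\frac1\eta\int_0^{\pi-\phi}|\cos(2\psi+\theta)|\,d\psi
\quad=\quad\frac{1+\cos\phi}{\eta}.
$$
By Theorem~\ref{t3}, each $X$ with independent rows satisfies
$$
\E\left|\tr(S-z)^{-1}-\E\tr(S-z)^{-1}\right|^2\quad\le\quad
\frac{m\,(1+\cos\phi)^2}{4\eta^2},
$$
and for fixed $z$ this bound is attained asymptotically, as $n\ge m\to\infty$,
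by matrices with i.i.d.\ rows. Diagonal matrices give at most $m/(4\eta^2)$,
because the values of $f$ lie on a circle of diameter $1/\eta$.
\end{example}

All our lower bounds come from the following lemma. A single row can change
$\tr f(S)$ by an amount of order $\nu_f(k)$, by moving $k$ eigenvalues. But if
each random row has its own $k$ eigenvalues, then there is room for only $n/k$
such rows. In the lemma, the first $r$ vectors are absorbed by $r$ auxiliary
coordinates, no matter which vectors they are, and each further vector moves one
eigenvalue from $a_j$ to $b_j$ for every $j\le k$. If the number of vectors is
binomial with mean of order $n$, then a window of length $L$ of order $\sqrt n$
covers its fluctuations, and there is room for $k$ of order $\sqrt n$.

\begin{lemma}\label{key}
Fix numbers $0<a_1<b_1<\dots<a_k<b_k<a_{k+1}$ and integers $r,L\ge1$. Set
$N=r+L(k+1)$, $D=\diag(a_1,\dots,a_{k+1})$, and
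$A=0_{r\times r}\oplus(I_L\otimes D)$. There are vectors $v_t(\theta)\in\R^N$,
depending polynomially on $(t,\theta)\in\R^2$, with the following property. If
$r\le s\le r+L$ and if $\theta_1,\dots,\theta_s$ are distinct, then the ordered
eigenvalues of
$$
M_t\quad=\quad A+\sum_{i=1}^s v_t(\theta_i)v_t(\theta_i)'
$$
converge in $[0,\infty]$ as $t\to\infty$. The limits are $a_1,\dots,a_{k+1}$,
each with multiplicity $r+L-s$; $b_1,\dots,b_k$, each with multiplicity $s-r$;
and $\infty$, with multiplicity $s$.
\end{lemma}

We close this section with vector moving averages, for which Example~8
of~\citep{GL} gives a bound when the order is two. Corollary~\ref{c1} yields the
exact dependence on the order.

\begin{example}\label{ma}
Let $m=n=pn_0$ with $n_0\ge1024$, and let
$(X_{i,\cdot})'=Y_i+B_1Y_{i-1}+\dots+B_{p-1}Y_{i-p+1}$, where the $Y_i$ are
independent $n$-vectors and the $B_j$ are fixed matrices. For admissible $f$, the
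largest standard deviation of $F_S(f)$ over all such processes equals
$\nu_f(\lfloor\sqrt{n_0}\rfloor)/\sqrt{n_0}$, up to absolute constants.

For the upper bound, split the innovations into at most $n_0+1$ groups of at most
$p$ consecutive ones. Changing a group changes fewer than $2p$ rows. By
interlacing, it changes $F_S(g)$ by at most $2V_g/n_0$ for any $g$ of bounded
variation. The Efron--Stein inequality gives $\Var F_S(g)\le4V_g^2/n_0$, and we
take $g$ from Lemma~\ref{approx} below with $k=\lfloor\sqrt{n_0}\rfloor$.

For the lower bound, let $X_0$ be any $n_0\times n_0$ matrix with independent
rows $x_i'$, and split the coordinates of $\R^n$ into $p$ blocks of length $n_0$.
Let $Y_{1+p(i-1)}$ be $\sqrt p\,x_i$ placed in the first block, let all other
innovations vanish, and let $B_j$ move the first block to the $(j+1)$-th. Then
$S=I_p\otimes(X_0'X_0/n_0)$, and Corollary~\ref{c1} applies.
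\end{example}

\begin{appendix}

\section{Proofs}

We begin with Lemma~\ref{key}. From it we derive a central limit theorem,
Proposition~\ref{iid}, that gives Theorem~\ref{t3} and Theorem~\ref{t2}. The
proofs of Theorem~\ref{t1} and Corollary~\ref{c1} come last. The first lemma is
the standard fact that a large penalty acts as a constraint. Convergence of
subspaces means convergence of the orthogonal projections onto them.

\begin{lemma}\label{penalty}
Let $A$ be a positive semidefinite $N\times N$ matrix, and let $V_t$ be
$s\times N$ matrices such that $\lambda_1(V_tV_t')\to\infty$ and $\ker V_t\to W$
as $t\to\infty$. Then the $s$ largest eigenvalues of $A+V_t'V_t$ tend to
infinity, and the others converge to the eigenvalues of the compression of $A$
to $W$.
\end{lemma}

\begin{proof}
Choose convergent orthonormal bases of $\R^N$ whose first $N-s$ vectors span
$\ker V_t$. In these bases $I+A+V_t'V_t$ has the form
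$$
\begin{pmatrix} I+A_{11}(t)&A_{12}(t)\\ A_{21}(t)&I+A_{22}(t)+\Lambda_t
\end{pmatrix}.
$$
Here the blocks $A_{ij}(t)$ converge, the limit $A_{11}$ of $A_{11}(t)$
represents the compression of $A$ to $W$, and
$\lambda_1(\Lambda_t)=\lambda_1(V_tV_t')\to\infty$. By the block inversion
formula, the inverse of this matrix converges to $(I+A_{11})^{-1}\oplus0$. The
claim follows from the continuity of eigenvalues.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
We first recall the converse of the interlacing theorem; cf.~\citep{FP}. Since
the $b_j$ strictly interlace the $a_j$, the coefficients in the partial fraction
expansion
$$
\frac{\prod_{j=1}^k(\lambda-b_j)}{\prod_{j=1}^{k+1}(\lambda-a_j)}
\quad=\quad\sum_{j=1}^{k+1}\frac{u_j^2}{\lambda-a_j}
$$
are positive, and letting $\lambda\to\infty$ shows that they sum to one. They
define a unit vector $u\in\R^{k+1}$. Let $D_u$ be the compression of $D$ to
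$u^\perp$. The right-hand side equals $u'(\lambda-D)^{-1}u$, which is
$\det(\lambda-D_u)/\det(\lambda-D)$ by Cramer's rule. So the eigenvalues of $D_u$
are $b_1,\dots,b_k$.

Identify $\R^N$ with $\R^r\oplus(\R^L\otimes\R^{k+1})$. Set
$z(\theta)=(1,\theta,\dots,\theta^{r-1})'$,
$y(\theta)=(\theta^r,\dots,\theta^{r+L-1})'$, and
$$
v_t(\theta)\quad=\quad\big(t^2z(\theta),\;t\,y(\theta)\otimes u\big).
$$
Let $Z$, $Y$ and $V_t$ be the matrices with rows $z(\theta_i)'$, $y(\theta_i)'$
and $v_t(\theta_i)'$, respectively, so that $M_t=A+V_t'V_t$. Both $Z$ and $(Z,Y)$
are Vandermonde matrices. Because $r\le s\le r+L$, the first has rank $r$ and the
second has rank $s$. For $t\ge1$ we have
$V_tV_t'=t^4ZZ'+t^2YY'\ge t^2(ZZ'+YY')$, and hence
$\lambda_1(V_tV_t')\to\infty$.

Write a vector in $\R^N$ as $(\alpha,\beta\otimes u+w)$ with $\alpha\in\R^r$,
$\beta\in\R^L$ and $w\in\R^L\otimes u^\perp$. Its image under $V_t$ is
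$t^2Z\alpha+tY\beta$. The image vanishes if and only if $\beta$ belongs to
$H=\{\beta:Y\beta\in\text{range}(Z)\}$ and
$\alpha=-t^{-1}(Z'Z)^{-1}Z'Y\beta$. The space $H$ does not depend on $t$. Since
$Z$ is injective, $\dim H=\dim\ker(Z,Y)=r+L-s$. It follows that $\ker V_t$
converges to
$$
W\quad=\quad(H\otimes u)\oplus(\R^L\otimes u^\perp)
\quad=\quad(H\otimes\R^{k+1})\oplus(H^\perp\otimes u^\perp).
$$
The spaces $H\otimes\R^{k+1}$ and $H^\perp\otimes\R^{k+1}$ are orthogonal and
invariant under $A$. So the compression of $A$ to $W$ is the direct sum of
$r+L-s$ copies of $D$ and $s-r$ copies of $D_u$. Now apply Lemma~\ref{penalty}.
\end{proof}

For $f:[0,\infty)\to\R^q$, let $\Ical_f$ be the set of all sums
\begin{equation}\label{incr}
\sum_{j=1}^k\big(f(b_j)-f(a_j)\big),\qquad
k\ge1,\quad 0\le a_1\le b_1\le\dots\le a_k\le b_k<\infty.
\end{equation}
If $q=1$, the diameter of $\Ical_f$ is $V_f$. [Passing to a common refinement
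shows that two such sums differ by at most $V_f$. Sorting the increments of $f$
over a partition by sign gives the reverse inequality.] In the setting of
Theorem~\ref{t3}, the closure of $\Ical_f$ is $K_f$, because Borel sets can be
approximated in measure by finite unions of bounded intervals.

Now let $f$ be admissible. A \emph{regular increment of order $k$} is a vector
$$
\Delta\quad=\quad\sum_{j=1}^k\big(f(b_j)-f(a_j)\big)+f(\infty)-f(a_{k+1}),
$$
where $0<a_1<b_1<\dots<b_k<a_{k+1}$ are continuity points of $f$. If
Lemma~\ref{key} is used with these points, then the sum of $f$ over the limiting
eigenvalues is
\begin{equation}\label{affine}
(r+L-s)\sum_{j=1}^{k+1}f(a_j)+(s-r)\sum_{j=1}^kf(b_j)+sf(\infty)
\quad=\quad c+s\Delta,
\end{equation}
where $c$ depends neither on $s$ nor on the $\theta_i$.

\begin{lemma}\label{regular}
If $f:[0,\infty)\to\R^q$ is admissible, then each sum \eqref{incr} with $k$ terms
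is a limit of regular increments of order $k$.
\end{lemma}

\begin{proof}
Fix $\delta>0$, and consider the points at which $f$ is right-continuous and has
oscillation greater than $\delta$. Each of them is the left endpoint of an open
interval that contains no such point, so they are countable in number. The same
holds with left and right exchanged. Hence $f$ has at most countably many
discontinuities.

For each distinct point $x$ that occurs in \eqref{incr}, choose an open interval
in $(0,\infty)$ with endpoint $x$ on which $f$ is within $\delta$ of $f(x)$. If
these intervals are short, they are disjoint and ordered like the points. Replace
the $a_j$ and $b_j$ by continuity points in the corresponding intervals, in
strictly increasing order, and take for $a_{k+1}$ a larger continuity point with
$|f(a_{k+1})-f(\infty)|\le\delta$. The resulting regular increment is within
$(2k+1)\delta$ of the given sum.
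\end{proof}

\begin{proposition}\label{iid}
Let $f:[0,\infty)\to\R^q$ be admissible, let $U$ be a bounded random vector with
values in the closure of $\Ical_f$, and let $m\to\infty$ with $n=n(m)\ge m$. Then
there are vectors $c_m$ and $m\times n$ matrices $X$ with i.i.d.\ rows, bounded
for each $m$, such that $(\tr f(S)-c_m)/\sqrt m$ converges in distribution to
$N(0,\Cov U)$.
\end{proposition}

\begin{proof}
Weak convergence is metrizable, so by a diagonal argument the set of covariance
matrices that can be obtained in this way is closed. In view of
Lemma~\ref{regular}, we may thus assume that $U$ takes finitely many values
$\Delta_1,\dots,\Delta_J$ with positive probabilities $\pi_1,\dots,\pi_J$, and
that $\Delta_l$ is a regular increment of order $k_l$. Let $P$ be the finite set
of all points $a_j$ and $b_j$ that define these increments. We assume throughout
that $m$ is large.

Set $\kappa=m^{-1/6}$ and $\eta=m^{-1/20}$. Since $P$ consists of continuity
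points,
$$
\omega_m\quad=\quad\sup\{|f(x)-f(a)|\;:\;a\in P,\;|x-a|\le3\eta a\}
$$
tends to zero. Choose even integers $L=L_m\le m^{2/3}$ such that
$L/\sqrt m\to\infty$ and $L\omega_m/\sqrt m\to0$, and set
$r_l=\lfloor m(1-\kappa)\pi_l\rfloor-L/2$. For each $l$, apply Lemma~\ref{key}
with $r_l$, $L$, and the points that define $\Delta_l$. This gives a diagonal
matrix $A_l$ and vectors $v_{l,t}(\theta)$, which we place in disjoint blocks of
coordinates for different $l$. The matrix $A=A_1\oplus\dots\oplus A_J$ has
$N_0=L\sum_l(k_l+1)=O(m^{2/3})$ nonzero diagonal entries, and its size $N$
satisfies
$$
N\;=\;\sum_lr_l+N_0\;\le\;m-m^{5/6}+O(m^{2/3})\;\le\;n.
$$

Set $\rho=m\kappa/N_0$, and define a random vector $x\in\R^N$ as follows. With
probability $(1-\kappa)\pi_l$, it is of type $l$ and equals $v_{l,t}(\theta)$,
where $\theta$ is uniform on $[0,1]$. With probability $\kappa$, it is of type
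$0$ and equals $(A_{j,j}/\rho)^{1/2}e_j$, where $e_j$ is a coordinate vector and
$j$ is uniform among the $N_0$ indices with $A_{j,j}>0$. Let $x_1,\dots,x_m$ be
independent copies of $x$, with types, indices and values of $\theta$ that do not
depend on $t$. Let the rows of $X$ be the vectors $\sqrt m\,x_i'$, padded with
zeros. Apart from $n-N$ zeros, the eigenvalues of $S$ are those of $\hat A+G_t$,
where $\hat A$ is the sum of the $x_ix_i'$ of type $0$ and $G_t$ is the sum of
the others.

Let $s_l$ be the number of rows of type $l$, and let $\Omega_m$ be the event that
$$
(1-\eta)A\le\hat A\le(1+\eta)A\qquad\text{and}\qquad
r_l\le s_l\le r_l+L\quad(1\le l\le J).
$$
Each of the $N_0$ indices is drawn a binomial number of times with mean $\rho$,
and $\rho$ is at least of order $m^{1/6}$. By Chernoff's bound, the first
condition fails with probability at most $2N_0\exp[-\rho\eta^2/3]$, which tends
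to zero. By Chebyshev's inequality, the second fails with probability
$O(m/L^2)$. So $\P(\Omega_m)\to1$.

Choose $Q$ such that $|f(x)-f(\infty)|\le1/m$ for $x\ge Q$. Almost surely on
$\Omega_m$, Lemma~\ref{key} applies to each block of $A+G_t$. We can therefore
fix $t=t_m$ so large that the following holds on $\Omega_m$, outside an event of
probability at most $1/m$: each eigenvalue of $A+G_t$ with a finite limit $a$ is
within $\eta a$ of $a$, and all other eigenvalues exceed $2Q$. On $\Omega_m$ we
also have
$$
(1-\eta)(A+G_t)\quad\le\quad\hat A+G_t\quad\le\quad(1+\eta)(A+G_t).
$$
So the corresponding eigenvalues of $\hat A+G_t$ are within $3\eta a$ of $a$, or
exceed $Q$, respectively. There are at most $N_0$ of the first kind and at most
$m$ of the second. By \eqref{affine}, there is a nonrandom vector $\tilde c_m$
such that, with probability tending to one,
$$
\Big|\tr f(S)-\tilde c_m-\sum_{l=1}^Js_l\Delta_l\Big|
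\quad\le\quad N_0\omega_m+1\quad=\quad o(\sqrt m).
$$
Finally, $\sum_ls_l\Delta_l$ is a sum of $m$ i.i.d.\ uniformly bounded vectors
whose covariance matrix tends to $\Cov U$. Lindeberg's central limit theorem
gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
For (i), set $T=\tr f(S)$ and $T_i=\tr f(S_i)$, where $S_i$ is obtained by
replacing the $i$-th row of $X$ by zero. Since $S-S_i$ is positive semidefinite
of rank at most one, we have
$\lambda_1(S_i)\le\lambda_1(S)\le\lambda_2(S_i)\le\dots\le\lambda_n(S)$, and so
$T-T_i\in\Ical_f\subseteq K_f$. Write $\E_i$ and $\Cov_i$ for the conditional
mean and covariance given the first $i$ rows. The vector $U_i=\E_i(T-T_i)$ takes
values in $K_f$, because that set is closed and convex. By independence,
$\E_iT_i=\E_{i-1}T_i$, and hence $\E_iT-\E_{i-1}T=U_i-\E_{i-1}U_i$. Martingale
differences are uncorrelated, so
\begin{equation}\label{mart}
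\frac1m\Cov T\quad=\quad\frac1m\sum_{i=1}^m\E\,\Cov_{i-1}U_i\quad\in\quad\Ccal_f.
\end{equation}

For (ii), note that $f$ is admissible. Consider the set of all $\Sigma$ such that
$(T-c_m)/\sqrt m\to N(0,\Sigma)$ for some matrices with independent rows and some
vectors $c_m$. By Proposition~\ref{iid}, this set contains the covariance matrix
of each $K_f$-valued random vector, and i.i.d.\ rows suffice for these. It also
contains each finite convex combination $\sum_lw_l\Sigma_l$ of such matrices,
with $w_l>0$. Indeed, take independent square matrices of sizes
$m_l=\lfloor w_lm\rfloor$ that yield the $\Sigma_l$, multiply them by
$\sqrt{m/m_l}$, and use them as diagonal blocks of $X$, padded with zeros. The
set is closed by a diagonal argument, so it contains $\Ccal_f$.

By \eqref{gl}, the components of $(T-\E T)/\sqrt m$ have bounded fourth moments.
Since $(T-c_m)/\sqrt m$ is tight, $(\E T-c_m)/\sqrt m$ is bounded, and thus
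$(T-c_m)/\sqrt m$ has bounded fourth moments as well. Its first and second
moments therefore converge to those of $N(0,\Sigma)$. This allows us to replace
$c_m$ by $\E T$ and shows that $m^{-1}\Cov T\to\Sigma$.
\end{proof}

The identity in \eqref{mart} also holds for a real function $g$ of bounded
variation that is not continuous. The $U_i$ then take values in an interval of
length $V_g$, so that
\begin{equation}\label{var}
\Var\tr g(S)\quad\le\quad mV_g^2/4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t2}]
The closure of $\Ical_f$ has diameter $V_f$, so it contains two points at
distance at least $2\sigma$. A suitable distribution on these two points has
variance $\sigma^2$. Proposition~\ref{iid} now gives matrices with i.i.d.\ rows
for which $T=\tr f(S)$ satisfies $(T-c_m)/\sqrt m\to N(0,\sigma^2)$. The limit
law has zero as its only median, so $\med T-c_m=o(\sqrt m)$, and \eqref{clt}
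follows. If $T^\ast$ is an independent copy of $T$, Fatou's lemma gives
$$
\liminf_{m\to\infty}\frac{\Var T}{m}\quad=\quad
\liminf_{m\to\infty}\frac{\E(T-T^\ast)^2}{2m}\quad\ge\quad\sigma^2.
$$
This holds for each finite $\sigma\le V_f/2$. Together with \eqref{var}, it
proves \eqref{exact}, with or without the restriction to i.i.d.\ rows.
\end{proof}

The upper bound in Theorem~\ref{t1} uses the following approximation. Estimates
of this kind are classical in interpolation between bounded functions and
functions of bounded variation; cf.\ Bergh and Peetre~\citep{BP}.

\begin{lemma}\label{approx}
For each bounded $f:[0,\infty)\to\R$ and each $k\ge1$, there is a step function
$g$ with $g(0)=f(0)$, $\sup|f-g|\le\nu_f(k)/k$, and $V_g\le\nu_f(k)$.
\end{lemma}

\begin{proof}
Set $\delta=\nu_f(k)/k$. Let $\chi(x)$ be the largest number of intervals
$[a,b]\subseteq[0,x]$ with disjoint interiors and with $|f(b)-f(a)|>\delta$. The
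function $\chi$ is nondecreasing, and $\chi\le k-1$ by the definition of
$\nu_f(k)$. Its level sets thus partition $[0,\infty)$ into at most $k$
intervals, some of which may be single points. If $x<y$ and
$|f(y)-f(x)|>\delta$, then $\chi(y)>\chi(x)$. So $f$ oscillates by at most
$\delta$ on each level set. Choose points $0=x_0<x_1<\dots$, one from each level
set, and let $g$ equal $f(x_j)$ on the level set that contains $x_j$. Then
$\sup|f-g|\le\delta$ and $V_g=\sum_j|f(x_j)-f(x_{j-1})|\le\nu_f(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Write $\nu=\nu_f(k)>0$. For (i), take $g$ from Lemma~\ref{approx}. At most $d$
eigenvalues of $S$ are nonzero, so $|F_S(f)-F_S(g)|\le\epsilon_k$. The event in
\eqref{upper} therefore implies $|F_S(g)-\E F_S(g)|\ge\epsilon_k$, and
\eqref{gl} applied to $g$ gives the claim.

For (ii), set
$$
h=\lfloor d/8\rfloor,\qquad \ell=\lfloor d/(32k)\rfloor,\qquad
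L=4\ell,\qquad r=h-2\ell.
$$
Our assumptions give $d/(32k)\ge\sqrt d/32\ge1$. Hence
\begin{equation}\label{param}
\ell\ge\frac{d}{64k},\qquad \ell+1\ge\frac{\sqrt d}{32},\qquad
4\ell\le h,\qquad L(k+1)\le\frac d4,\qquad h\ge\frac d9.
\end{equation}
Choose $k$ intervals that nearly attain $\nu$. Keep either those on which the
increment of $f$ is positive or those on which it is negative, whichever
contribute more, and shrink the others to points. By Lemma~\ref{regular}, this
yields a regular increment $\Delta$ of order $k$ with $|\Delta|\ge9\nu/20$. Let
$N$, $A$ and $v_t$ be as in Lemma~\ref{key} for the points that define $\Delta$.

Let $R_1,\dots,R_{2h}$ be independent with $\P(R_i=0)=\P(R_i=1)=1/2$, and let
$t$ and $\tau$ be large numbers to be chosen. Consider the following vectors in
$\R^N\oplus\R^{2h}$:
\begin{align*}
&\big(v_t(i),\;\tau(1-R_i)e_i\big)&&\text{for }1\le i\le2h,\\
&\big(0,\;\sqrt t\,e_i\big)&&\text{for }1\le i\le2h,\\
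&\big(\sqrt{A_{j,j}}\,e_j,\;0\big)&&\text{for the $L(k+1)$ indices $j$ with
$A_{j,j}>0$}.
\end{align*}
Their number is $4h+L(k+1)\le d$, and their dimension is $N+2h\le d$. Multiply
them by $\sqrt m$, use them as rows, and pad with zeros to obtain the
$m\times n$ matrix $X$. The only random entries of $X$ are the numbers
$\sqrt m\,\tau(1-R_i)$. So the entries are independent, and each takes at most
two values.

Let $M$ be the upper left block of $S$ of size $N+2h$; the rest of $S$ is zero.
Set $I=\{i:R_i=1\}$ and $s=|I|$, and suppose that $|s-h|\le2\ell$, which means
that $r\le s\le r+L$. We have
$$
M\;=\;\big(M_t\oplus tI_{2h}\big)+V_\tau'V_\tau,\qquad\text{where}\quad
M_t\;=\;A+\sum_{i\in I}v_t(i)v_t(i)'
$$
and where $V_\tau$ has rows $(v_t(i),\tau e_i)$, $i\notin I$. For fixed $t$, we
have $\lambda_1(V_\tau V_\tau')\ge\tau^2$, and $\ker V_\tau$ converges to
$\R^N\oplus\R^I$ as $\tau\to\infty$. By Lemma~\ref{penalty}, the eigenvalues of
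$M$ then converge to those of $M_t$, together with $s$ copies of $t$ and $2h-s$
copies of $\infty$. As $t\to\infty$, these in turn converge to the limits in
Lemma~\ref{key}, together with $2h$ copies of $\infty$. The function $f$,
regarded as a function on $[0,\infty]$, is continuous at each of these last
limits. There are only finitely many sets $I$. So, choosing first $t$ and then
$\tau$ large enough, we obtain from \eqref{affine} a nonrandom number $c$ such
that
\begin{equation}\label{linear}
\big|\tr f(S)-c-(s-h)\Delta\big|\quad\le\quad\ell\nu/20
\qquad\text{whenever }|s-h|\le2\ell.
\end{equation}

Consider the events $E_+=\{\ell\le s-h\le2\ell\}$ and
$E_-=\{\ell\le h-s\le2\ell\}$. By \eqref{linear}, $\tr f(S)-c$ is at least
$2\ell\nu/5$ on one of them and at most $-2\ell\nu/5$ on the other. Given
$\mu\in\R$, we therefore have
$$
|F_S(f)-\mu|\quad\ge\quad\frac{2\ell\nu}{5n}\quad\ge\quad\frac{\epsilon_k}{160}
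$$
on at least one of the two events.

It remains to bound $\P(E_+)=\P(E_-)$ from below. We have
$\P(s=h)=\binom{2h}{h}4^{-h}\ge1/(2\sqrt h)$, and for $1\le j\le h/2$,
$$
\frac{\P(s=h)}{\P(s=h+j)}\quad=\quad
\prod_{i=1}^j\Big(1+\frac{2i-1}{h-i+1}\Big)\quad\le\quad
\exp\left[\frac{2j^2}{h}\right].
$$
Summing over $\ell\le j\le2\ell$ and using \eqref{param}, we arrive at
$$
\P(E_+)\quad\ge\quad\frac{\ell+1}{2\sqrt h}\exp\left[-\frac{8\ell^2}{h}\right]
\quad\ge\quad\frac{\sqrt2}{32}\exp\left[-\frac{9d}{128k^2}\right],
$$
which implies \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
We may assume that $f$ is not constant. Set $k=\lfloor\sqrt m\rfloor$ and
$\nu=\nu_f(k)$, and note that $1\le\sqrt m/k\le33/32$. With $g$ from
Lemma~\ref{approx}, we have $|\tr f(S)-\tr g(S)|\le m\nu/k$. By \eqref{var}, the
standard deviation of $\tr f(S)$ is thus at most
$\sqrt m\,\nu/2+m\nu/k\le2\sqrt m\,\nu$. For the matrix in
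Theorem~\ref{t1}(ii), Chebyshev's inequality shows that this standard deviation
is at least
$$
\frac{m\nu}{160k}\cdot\frac15\exp\left[-\frac{m}{2k^2}\right]
\quad\ge\quad\frac{\sqrt m\,\nu}{2000}.
$$
This proves \eqref{sd}. The first equivalence follows because
$\nu_f(k)\to V_f$.

For the second, we need the known fact that $\nu_f(k)=o(k)$ if and only if all
one-sided limits of $f$ exist; cf.~\citep{Cha}. If one of these limits does not
exist, then oscillation near that point gives $\nu_f(k)\ge ck$ for some $c>0$. If
all of them exist, then, since $f(\infty)$ exists too, $f$ is a uniform limit of
step functions $g$, and $\nu_f(k)\le V_g+2k\sup|f-g|$ for each of these.
\end{proof}

\end{appendix}

\end{document}
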